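# A Direct Proof that Inference in Bounded-Arity Credal Logic Programs is $\mathsf{NP}^{\mathsf{PP}}$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider disjunctive, possibly non-stratified logic programs with bounded predicate arity and independent interval-valued probabilistic facts. Bueno, Mauá, de Barros and Cozman proved that deciding whether an upper conditional probability exceeds a threshold is $\mathsf{NP}^{\mathsf{PP}}$-complete for these programs. Their argument rests on Toda and Watanabe's extension of Toda's theorem. We give a short, self-contained proof that needs neither result. Each quantifier in the definition of a stable model is replaced by a product of counts; the product is guessed, and one sum of squares certifies it on all inputs at once. The complexity of one-step inference in the associated planning language follows.

**Keywords:** probabilistic logic programming; credal semantics; imprecise probabilities; counting complexity; isolation.

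## 1. Introduction

To answer a query about a probabilistic logic program, one adds up exponentially many cases, each of which is a hard logical problem. Under the credal semantics (Lukasiewicz, 2007), the cost of this task depends on the logical constructs that are allowed (Cozman and Mauá, 2017; Mauá and Cozman, 2020). Bueno et al. (2017) added interval-valued facts in order to describe Markov decision processes with imprecise probabilities; later work on such imprecision includes Mauá and Cozman (2023) and Azzolini and Riguzzi (2024). The main complexity result of Bueno et al., their Theorem 2, states that inference with bounded predicate arity is $\mathsf{NP}^{\mathsf{PP}}$-complete, even with disjunction and cycles through negation.

Their proof takes hardness from credal networks (de Campos and Cozman, 2005). For membership, it places the problem in $\mathsf{NP}^{\mathsf{PP}^{\Sigma_3^P}}$ and invokes the equality $\mathsf{P}^{\mathsf{PP}^{\Sigma_k^P}}=\mathsf{P}^{\mathsf{PP}}$ of Toda and Watanabe (1992). The difficulty lies in that equality, which builds on the method of Toda (1991): isolate witnesses at random, reduce the polynomial hierarchy to parity counting while controlling the error across levels, and then turn parities into exact counts by modulus-amplifying polynomials. Fortnow (2009, 2026) gives other proofs of the reduction to parity, but keeps the last stage.

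Here we prove the theorem of Bueno et al. in full, and the only part of this method that we keep is isolation, whose proof takes a paragraph. We use no parity classes and no modulus amplification, and no error passes from one quantifier to the next. The saving is possible because the base machine is nondeterministic, so it can guess isolating weights provided that it can check them.

The closest earlier work is by Toda and Ogiwara (1992, Lemma 2.3) and Tarui (1993); see also the exposition by Fortnow (2021). They replace quantifiers by signed counts that are correct with high probability, and the product in Equation (4) below is their device. Isolation is due to Valiant and Vazirani (1986), and we use the version with weights due to Mulmuley et al. (1987). These results do not directly give a nondeterministic algorithm, since a bad guess of the random bits could lead to false acceptance. What we add is the observation that one more count, Equation (5), rejects every bad guess. Merging equations into a sum of squares is itself a standard trick.

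Section 2 fixes definitions. Section 3 shows how to eliminate a quantifier, Section 4 proves the complexity results, and Section 5 concludes.

## 2. Background

We collect here the definitions on programs and on counting that the proofs use.

### 2.1 Credal logic programs

Programs have no function symbols, and predicate arity is bounded by a fixed constant. Hence there are polynomially many ground atoms. A rule may have any number of variables, so there may be exponentially many ground rules. A ground rule $r$ has a disjunctive head $H(r)$, a positive body $B^+(r)$ and a negated body $B^-(r)$, all viewed as sets of atoms.

An *interpretation* is a set of ground atoms. We say that $J$ is a *model of the reduct* of a program with respect to $I$ if no ground rule $r$ of the program satisfies

$$B^-(r)\cap I=\emptyset,\qquad B^+(r)\subseteq J,\qquad H(r)\cap J=\emptyset. \tag{1}$$

An interpretation $I$ is a **stable model** if it is a model of the reduct with respect to $I$ and no proper subset of $I$ is one (Gelfond and Lifschitz, 1991).

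A **credal logic program** has a set $\mathbf{BK}$ of rules and a set of independent interval-valued facts. A fact with variables stands for all of its groundings, each with its own probability. We can therefore list the ground facts $[\alpha_i,\beta_i]::f_i$, for $i=1,\dots,n$, in polynomial time. The bounds $0\le\alpha_i\le\beta_i\le1$ are rationals written in binary.

A *total choice* $\theta\in\{0,1\}^n$ is identified with the set $\{f_i:\theta_i=1\}$, and $L^\theta$ denotes $\mathbf{BK}$ with these atoms added as facts. The program is *consistent* if every $L^\theta$ has a stable model; otherwise it has no semantics. For $p\in\prod_i[\alpha_i,\beta_i]$, put

$$\pi_p(\theta)=\prod_{i=1}^n\bigl(p_i\theta_i+(1-p_i)(1-\theta_i)\bigr).$$

The **credal set** $\mathcal K$ of a consistent program consists of the measures

$$\mathbb P(I)=\sum_\theta\pi_p(\theta)\,\kappa_\theta(I), \tag{2}$$

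where $p$ is as above and each $\kappa_\theta$ is any distribution on the stable models of $L^\theta$.

We identify sets $\mathbf Q$ and $\mathbf E$ of truth assignments to ground atoms with the events (sets of interpretations) that they define. The *upper conditional probability* is

$$\overline{\mathbb P}(\mathbf Q|\mathbf E)=\sup\{\mathbb P(\mathbf Q|\mathbf E):\mathbb P\in\mathcal K,\ \mathbb P(\mathbf E)>0\}.$$

It is undefined if no measure in $\mathcal K$ gives $\mathbf E$ positive probability.

### 2.2 Counting

A language is in $\mathsf{PP}$ if some nondeterministic polynomial-time machine accepts on more than half of its paths exactly for the strings in the language. Deciding whether a Boolean circuit has more than a given number of satisfying assignments is in $\mathsf{PP}$. A $\mathsf{PP}$ oracle therefore yields the exact number by binary search.

Completeness refers to polynomial-time many-one reductions. The standard $\mathsf{NP}^{\mathsf{PP}}$-complete problem is E-MAJSAT (Torán, 1991; Littman et al., 1998): given a Boolean circuit $\varphi(x,y)$, is there an $x$ such that more than half of all $y$ satisfy $\varphi(x,y)$? A short proof of its hardness is included at the end of Section 4.1.

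## 3. A Language of Counting Expressions

An **expression** is built from rational constants and Boolean circuits, the latter taking values $0$ and $1$, by addition, multiplication, and summation $\sum_y$ over a Boolean variable $y$. Expressions are written out in full, with no sharing of subexpressions. A sum over a bit string abbreviates one sum for each bit. For a condition that can be tested in polynomial time, $[\text{condition}]$ denotes a circuit that tests it.

An expression without free variables amounts to a single count. This is a form of the familiar closure properties of signed counting (Fenner et al., 1994).

**Lemma 1** *An expression without free variables can be evaluated in polynomial time with a $\mathsf{PP}$ oracle.*

**Proof** Give the summation variables distinct names, and move all summation signs to the front using

$$\Bigl(\sum_yF\Bigr)G=\sum_yFG,\qquad \Bigl(\sum_yF\Bigr)+G=\sum_y\Bigl(F+\tfrac12G\Bigr).$$

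Each sign crosses each addition at most once, so the size stays polynomial. We obtain $\sum_{z\in\{0,1\}^s}g(z)$, where $g$ has no summation signs.

Let $D$ be the product of the denominators of all occurrences of constants in $g$. As no subexpression is shared, $Dg(z)$ is an integer computable in polynomial time, and $|Dg(z)|\le2^b$ for some $b$ polynomial in the input length. Let $t$ range over $\{0,\dots,2^{b+1}-1\}$. The circuit $[\,t<2^b+Dg(z)\,]$ is satisfied by exactly

$$2^{s+b}+D\sum_zg(z) \tag{3}$$

pairs $(z,t)$. The oracle finds this number, and hence the value of the expression. ■

The next lemma adds a quantifier to the language. It takes the place of the theorem of Toda and Watanabe.

**Lemma 2** *There is a nondeterministic polynomial-time procedure with a $\mathsf{PP}$ oracle that behaves as follows. Its input is a $\{0,1\}$-valued expression $R(x,y)$, where $x\in\{0,1\}^k$, $y\in\{0,1\}^m$ and $m\ge1$. At least one branch does not reject, and every such branch outputs an expression $Z(x)$ satisfying, for all $x$,*

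$$Z(x)=\begin{cases}1&\text{if there is no }y\text{ with }R(x,y)=1,\\ 0&\text{otherwise.}\end{cases}$$

**Proof** Guess weight vectors $w_0,\dots,w_k\in\{1,\dots,2m\}^m$ and write down the polynomial-size expression

$$Z(x)=\prod_{j=0}^{k}\ \prod_{t=0}^{2m^2}\Bigl(1-\sum_yR(x,y)\,[\,w_j\cdot y=t\,]\Bigr). \tag{4}$$

Use Lemma 1 to test whether

$$\sum_x\sum_yR(x,y)\,Z(x)^2=0. \tag{5}$$

Output $Z$ if the test succeeds, and reject otherwise.

*Every output is correct.* Let $W_x=\{y:R(x,y)=1\}$. If $W_x$ is empty, then every factor in (4) is $1$, whatever the guess. The left side of (5) is $\sum_x|W_x|\,Z(x)^2$, so the test succeeds exactly when $Z(x)=0$ for all $x$ with $W_x\ne\emptyset$.

*Some guess succeeds.* Fix $x$ with $W_x\ne\emptyset$, and draw a weight vector $w$ uniformly at random. Suppose that two elements of $W_x$ attain the minimum weight $w\cdot y$. They differ in some coordinate $i$, and then

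$$\min\{w\cdot y:y\in W_x,\ y_i=0\}=\min\{w\cdot y:y\in W_x,\ y_i=1\}.$$

Once the other weights are fixed, the left side is constant and the right side increases strictly with the $i$th weight. So this equality has probability at most $1/(2m)$ for each $i$, and the minimum is tied with probability at most $1/2$.

Now draw $w_0,\dots,w_k$ independently. The probability that all of them give a tie on some nonempty $W_x$ is at most $2^k2^{-(k+1)}<1$. Thus there is a guess for which every nonempty $W_x$ has a unique lightest element under some $w_j$. If $t$ is the weight of that element, then the factor $(j,t)$ in (4) is $1-1=0$. This guess passes the test. ■

**Example 1** *Let $k=0$ and $R(y_1,y_2)=[y_1\ne y_2]$. Under the guess $w_0=(1,1)$ both witnesses have weight $1$, so $Z=-1$, the sum in (5) is $2$, and the branch rejects. The guess $w_0=(1,2)$ separates the witnesses and gives the correct value $Z=0$.*

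We write $\mathsf{None}_y\,R$ for the output of the procedure. It is again an ordinary $\{0,1\}$-valued expression, so it can be used in the input of another call.

## 4. The Complexity of Inference

We first treat general credal logic programs (Section 4.1), and then those that describe planning problems (Section 4.2).

### 4.1 Programs with interval-valued facts

Fix a bound on predicate arity. Let $\mathcal C$ be the set of strings that encode a consistent credal logic program, sets $\mathbf Q$ and $\mathbf E$, and a rational $\gamma\in[0,1]$, such that $\overline{\mathbb P}(\mathbf Q|\mathbf E)$ is defined and exceeds $\gamma$. The program may be disjunctive and non-stratified.

**Theorem 1** (Bueno et al., 2017, Theorem 2) *For every fixed bound on predicate arity, $\mathcal C$ is $\mathsf{NP}^{\mathsf{PP}}$-complete.*

**Proof** *Hardness.* Take an instance $\varphi(x,y)$ of E-MAJSAT, written with NOR gates and with output gate $o$. Introduce an atom for every input and every gate, and form the program

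$$[0,1]::x_i.\qquad\quad[\tfrac12,\tfrac12]::y_j.\qquad\quad g\ \text{:-}\ \mathit{not}\ a,\ \mathit{not}\ b.$$

with one rule for each gate $g=\mathrm{NOR}(a,b)$. By induction along the circuit, each total choice has exactly one stable model, in which every gate atom has the value of its gate. Hence $\mathbb P(o)$ is a weighted average, over $x$, of the fraction of $y$ that satisfy $\varphi(x,y)$. The intervals $[0,1]$ allow all the weight to be put on any one $x$. So $\overline{\mathbb P}(o)>1/2$, with no evidence, exactly when $\varphi$ is a positive instance.

*Membership.* Encode interpretations $I,J$ with one bit per ground atom. Encode a ground rule $r$ of $\mathbf{BK}$ by naming a rule and a constant for each of its variables. All these strings have polynomial length. The machine uses Lemma 2 to transcribe the definition of a stable model:

$$\begin{aligned}
\mathrm{Model}(I,J)&=\mathsf{None}_r\,[\,r\text{ encodes a ground rule of }\mathbf{BK}\text{ satisfying (1)}\,],\\
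\mathrm{Stable}(\theta,I)&=[\theta\subseteq I]\cdot\mathrm{Model}(I,I)\cdot\mathsf{None}_J\bigl([\theta\subseteq J\subsetneq I]\cdot\mathrm{Model}(I,J)\bigr),\\
N_A(\theta)&=\mathsf{None}_I\bigl([I\in A]\cdot\mathrm{Stable}(\theta,I)\bigr).
\end{aligned}$$

The last line is used for three events $A$: the sure event $\Omega$, $\mathbf Q\cap\mathbf E$, and $\mathbf Q\cup\mathbf E^c$. There are five calls in all, so the total time is polynomial. Some branch survives them, and on every surviving branch $N_A(\theta)$ is the indicator that $L^\theta$ has no stable model in $A$. The machine checks consistency by testing $\sum_\theta N_\Omega(\theta)=0$ with Lemma 1, and rejects if this fails.

Next, let $u(I)=[I\in\mathbf Q\cap\mathbf E]-\gamma\,[I\in\mathbf E]$. Its expectation is $\mathbb P(\mathbf Q\cap\mathbf E)-\gamma\,\mathbb P(\mathbf E)$, which is positive exactly when $\mathbb P(\mathbf E)>0$ and $\mathbb P(\mathbf Q|\mathbf E)>\gamma$. So the input is in $\mathcal C$ if and only if some measure of the form (2) gives $u$ positive expectation.

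For a fixed $p$, the expectation is largest when each $\kappa_\theta$ is concentrated on a stable model of $L^\theta$ that maximizes $u$. The maximum is $1-\gamma$ if some stable model lies in $\mathbf Q\cap\mathbf E$. Failing that, it is $0$ if some stable model lies outside $\mathbf E$, and $-\gamma$ if none does. In all three cases it equals

$$U(\theta)=(1-\gamma)\bigl(1-N_{\mathbf Q\cap\mathbf E}(\theta)\bigr)-\gamma\,N_{\mathbf Q\cup\mathbf E^c}(\theta).$$

The input is therefore in $\mathcal C$ if and only if some $p\in\prod_i[\alpha_i,\beta_i]$ satisfies

$$\sum_\theta\pi_p(\theta)\,U(\theta)>0. \tag{6}$$

The left side is affine in each $p_i$, so we can move the $p_i$ to endpoints, one at a time, without decreasing it. The machine guesses $p_i\in\{\alpha_i,\beta_i\}$ for every $i$, evaluates the left side of (6) by Lemma 1, and accepts if it is positive. ■

The programs in the reduction are consistent and the queries have no evidence. Thus the result is the same if consistency and $\mathbb P(\mathbf E)>0$ are assumed of the input.

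**Remark** The hardness of E-MAJSAT can also be read off from Lemma 1, using the known idea of guessing the oracle's counts (Torán, 1991; see also Monniaux, 2022). Fix an $\mathsf{NP}^{\mathsf{PP}}$ machine and an input. Each oracle answer is determined by the number of satisfying assignments of a circuit. By padding, assume that all runs make the same number of queries and that all these circuits have the same number of inputs.

Let $x$ list the nondeterministic choices and a claimed count $c_i$, in binary, for each query $i$. From $x$ we can compute in polynomial time the run that trusts these claims, together with its query circuits $C_i^x$. The expression

$$G(x)=[\text{the run accepts}]-\sum_i\Bigl(c_i-\sum_v[\,C_i^x(v)=1\,]\Bigr)^2,$$

with the sum over $i$ written out, is positive exactly when the run accepts and every claim is true. Apply the construction of Lemma 1 to $G$, leaving $x$ free. By (3), the resulting circuit is satisfied by $2^{s+b}+D\,G(x)$ of the $2^{s+b+1}$ pairs $(z,t)$. This is more than half exactly when $G(x)>0$, so the circuit is the required instance.

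### 4.2 One-step inference

In the planning language of Bueno et al. (2017), transitions are described by a credal logic program. State fluents carry a time argument, $0$ or $1$, and neither current-state fluents nor action fluents occur in rule heads. Let $\mathcal{PC}$ be the variant of $\mathcal C$ in which the program is such a description, a current state $\mathbf S_0$ is given, $\mathbf Q$ concerns the next state, and the condition is $\overline{\mathbb P}(\mathbf Q|\mathbf E,\mathbf S_0)>\gamma$.

**Theorem 2** (Bueno et al., 2017, Theorem 3) *For every fixed positive bound on predicate arity, $\mathcal{PC}$ is $\mathsf{NP}^{\mathsf{PP}}$-complete.*

**Proof** For hardness, use the program from the reduction in Theorem 1 as a transition program. Declare one state fluent $q$, add the rule $q(1)\ \text{:-}\ o$, and query $q(1)$ with threshold $1/2$. Its upper probability is $\overline{\mathbb P}(o)$ in every state.

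For membership, fix the current state, and the action if one is specified, by adding their true fluents as facts. This gives an instance of $\mathcal C$, to which Theorem 1 applies. ■

## 5. Conclusion

We have reproved the $\mathsf{NP}^{\mathsf{PP}}$-completeness of inference, and of one-step inference, for bounded-arity credal logic programs with independent interval-valued facts. The membership proof has three ingredients:

- nested sums and short products amount to a single count;
- a quantifier can be replaced by a guessed product, which one sum of squares certifies; and
- conditional inference is a sign test on a function that is affine in each probability.

The argument uses the nondeterminism of the base machine to find the weights. It therefore does not reprove the deterministic theorem of Toda and Watanabe, but shows that these inference results can do without it. Stable models enter the upper bound only through a definition with a fixed number of quantifiers, so it would be natural to apply Lemma 2 to other semantics of that form.
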